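# Generic Collapse of the Causal Hierarchy in Canonical Temporal Causal Models with Markov Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl's causal hierarchy separates observations, experiments and counterfactuals. For static causal models it is strict almost everywhere. We study it for temporal structural equation models, in which fixed equations are driven by a time series of exogenous values. We assume that ranges are finite, that all endogenous variables are observed, and that the exogenous series is a stationary Markov chain.

In the canonical (response function) parametrization, which allows all variables to be confounded, the hierarchy then collapses almost everywhere. Fix any dependency graph, cyclic or not, any number of hidden regimes, and any Markov order at least as large as the longest delay. Every finite-horizon counterfactual probability is then, outside a hypersurface of parameters, a rational function of finitely many observational frequencies. The graph, the order and the number of regimes need not be known: two generic canonical models that agree on observations agree on all counterfactuals. Both results extend to all equations satisfying conditions of connectivity, balance and forgetfulness. We show that the balance condition cannot simply be dropped.

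## 1 Introduction

A structural equation model answers three kinds of questions: what is observed, what happens under an intervention, and what would have happened in a particular case (Pearl 2009). Actual causation belongs to the third kind (Halpern 2016). The Causal Hierarchy Theorem says that the answers at one level almost never determine those at the next (Bareinboim et al. 2022; Ibeling and Icard 2021). Accordingly, work on actual causality usually takes the equations as given.

Gladyshev et al. (2025) read structural equations as a mechanism that is applied repeatedly to a *temporal context*, a time series of exogenous values. This accommodates feedback and delays, and it supports a temporal logic of counterfactuals, CPLTL. They leave probability distributions over temporal contexts for future work. Once such a distribution is present, one can ask whether the time series produced by a model determines its counterfactuals. At first sight time only makes matters worse, because a persistent exogenous factor confounds every variable with its own past.

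In this paper we show that persistence generically makes the counterfactuals identifiable. We consider finite models whose endogenous variables are all observed and whose context is a stationary Markov chain. Our main examples are the *canonical* models. In these, the context selects at each step a system of equations compatible with a dependency graph, together with one of finitely many hidden regimes. The Markov order must be at least the longest delay. For these models, and for a wider class that we call admissible, we prove three things.

Firstly, two generic models with the same observations have the same counterfactuals, even if their equations, sizes and Markov orders are not assumed to agree. Secondly, for fixed equations and order, finite-horizon counterfactual probabilities are generically rational functions of observational frequencies. Thirdly, if distinct context values act differently, a generic model is the unique smallest explanation of its observations among all models of its order. Within the class of generic canonical models, a single infinite run therefore almost surely determines the dependency graph and the probability of every CPLTL formula.

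The proof is spectral. Observations determine the joint dynamics of context and system up to a change of basis, but they do not say which eigenvalues belong to the context. We use a Galois symmetry of these eigenvalues to show that a wrong choice cannot come from structural equations.

## 2 Formal Background

### 2.1 Temporal Structural Equation Models

We use the models of Gladyshev et al. (2025) in compact notation. There are finitely many variables, each with a finite range. Let $Q$ be the set of *configurations*, that is, complete assignments of the endogenous variables. Let $U$ be the set of *context values*, that is, complete assignments of the exogenous variables. We write $N=|U|$ and assume $N\ge2$.

**Definition 1 (Computation).** The *equations* $\mathcal F$ assign to each $u\in U$ a *response* $f_u:Q\to Q$. A temporal context $u_0u_1\dots$ and a default configuration $\mathcal C(0)$ generate the *computation* $\mathcal C(t+1)=f_{u_t}(\mathcal C(t))$.

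An *intervention* is a finite list of assignments $Y(t)\leftarrow y$. Its *updated computation* is generated in the same way, except that the listed variables are overwritten at the listed times. Formulas of CPLTL are Boolean combinations of expressions $[int]\psi$. Such an expression says that the linear temporal formula $\psi$ holds in the computation updated by $int$. One formula may compare several interventions in the same context.

Equations may also read endogenous values up to $\xi\ge1$ steps back. A configuration is then the list of the last $\xi$ assignments, and $f_u$ appends a new assignment and drops the oldest. Models that we compare always have the same $Q$.

**Example 1 (Employment).** A binary variable $X$ records whether a person is employed, and depends on its own previous value. There are four possible responses: *off* and *on* are the two constants, *keep* is the identity, and *flip* is negation. Employment today makes a difference to employment tomorrow exactly under *keep* and *flip*. Long spells of employment may be due to *keep*, or to a context that stays at *on*.

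### 2.2 Algebraic Tools

We write $\chi_M(\zeta)$ for the characteristic polynomial of a matrix $M$, and $\mathbf 1$ for a column of ones. Matrices act on row vectors from the right. We use three standard facts.

**(F1)** Consider two functions on words of the form $a_1\dots a_k\mapsto\mu M_{a_1}\cdots M_{a_k}\eta$, with complex matrices of size at most $s$. If they agree on all words of length less than $2s$, they agree on all words (see Berstel and Reutenauer 2011).

**(F2)** Let $K\subset\mathbb C$ be a countable field. A complex number fixed by every automorphism of $\mathbb C$ over $K$ belongs to $K$.

**(F3)** Let $R$ be an integrally closed domain, and let $\chi\in R[\zeta]$ be monic and irreducible. Let $h$ be a homomorphism from $R$ onto a domain $R'$ such that $h(\chi)$ has no multiple root. Then the Galois group of $h(\chi)$ embeds, as a permutation group, in that of $\chi$. The groups are taken over the respective fraction fields (Lang 2002, Ch. VII, Theorem 2.9, after localizing at $\ker h$).

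## 3 Probabilistic Interpretation of Temporal Models

**Definition 2 (Model).** Let $r\ge1$. Call the elements of $W=U^r$ *windows*, and put $n=N^r$. A *table* $\kappa$ gives a probability distribution $\kappa(\cdot\mid\omega)$ on $U$ for each window $\omega$. It defines the $n\times n$ matrix
$$P(u_0\dots u_{r-1},\;u_1\dots u_r)=\kappa(u_r\mid u_0\dots u_{r-1}),$$
whose other entries are zero. A *model of order $r$* consists of equations $\mathcal F$, a table $\kappa$, a stationary distribution $\nu$ of $P$, and a default configuration. In its random context $U_0U_1\dots$, the windows $U_t\dots U_{t+r-1}$ form the Markov chain with initial law $\nu$ and matrix $P$.

Deleting one column of $\kappa$ leaves $n(N-1)$ *free entries*. A table, or a model, is *generic* if these entries are algebraically independent over $\mathbb Q$. The choice of column does not matter. Lebesgue-almost every table is generic, and generic tables are positive.

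For $v,w\in Q$ let $B_{vw}=\{u:f_u(v)=w\}$. The *transition graph* has vertex set $Q$ and an edge $v\to w$ whenever $B_{vw}\neq\emptyset$. A *walk* always means a walk in this graph.

**Definition 3 (Admissible equations).** The equations are *$r$-admissible* if they are

- *connected*: the transition graph is strongly connected;
- *balanced*: all non-empty sets $B_{vw}$ have the same size $b<N$;
- *$r$-forgetful*: the iterate $f_c^{\,r}$ is constant for some $c\in U$.

For fixed $v$ the sets $B_{vw}$ partition $U$, so balance gives $b\le N/2$. The value of the constant map $f_c^{\,r}$ is fixed by $f_c$, so forgetfulness gives a loop in the transition graph.

**Canonical Models.** Suppose that every endogenous variable has at least two values. Let $G$ be any dependency graph on these variables. Cycles and self-loops are allowed, and edges carry delays of at most $\xi$. Let $\mathrm{Eq}(G)$ be the set of all ways to choose, for each variable, a function of its parents.

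The *canonical equations* for $G$ with $m\ge1$ *hidden regimes* have $U=\mathrm{Eq}(G)\times\{1,\dots,m\}$. A context value acts by its first component, and its second component serves as extra memory. This is the response function parametrization of Balke and Pearl (1994). Example 1 is the case of one self-loop and $m=1$.

**Observation 1.** *Canonical equations are $r$-admissible for every $r\ge\xi$.*

Indeed, from any configuration, every next assignment is produced by the same number of context values. This gives balance and connectedness. A choice of constant functions, applied $\xi$ times, gives a constant map.

Every model whose responses respect $G$ can be written as a canonical one with $m=N$, by giving each context value its own regime and giving unused values probability zero. Thus the canonical form itself excludes no behaviour. The restriction in our results on canonical models is genericity of the table.

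**Modelling Assumptions.** All endogenous variables are observed, and no exogenous variable is. The context is stationary and is unaffected by the system. We impose no independence between exogenous variables, so a generic canonical model confounds all endogenous variables with each other and with their pasts. Contexts that are exactly independent across time, or across variables, are not generic.

## 4 Equivalence for Probabilistic Temporal Models

For a sequence of configurations $x=v_0\dots v_k$, its *observational frequency* is
$$p(x)=\lim_{L\to\infty}\frac1L\sum_{t<L}\Pr\bigl(\mathcal C(t)\dots\mathcal C(t+k)=x\bigr).$$
The limit exists because the computation is a function of a finite Markov chain.

**Definition 4 (Equivalences).** Two models are

- *observationally equivalent* if they have the same $p$;
- *interventionally equivalent* if, from every common default configuration, each updated computation has the same law in both;
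- *counterfactually equivalent* if, from every common default configuration, each finite family of updated computations has the same joint law in both.

For maps $g_i:Q\to Q$, let $q(g_0\dots g_k)$ be the probability that $f_{U_i}=g_i$ for all $i\le k$. Let $D_{vw}$ be the diagonal projection onto the windows whose first letter lies in $B_{vw}$, and put $D_g=\prod_vD_{v,g(v)}$. Then
$$q(g_0\dots g_k)=\nu D_{g_0}P\cdots D_{g_k}P\,\mathbf 1. \tag{1}$$

**Observation 2.** *Two models are counterfactually equivalent if and only if they have the same $q$.*

All updated computations are functions of the sequence of responses. Conversely, for $t\ge\xi$, the value $f_{U_t}(v)$ is the configuration at time $t+1$ under the intervention that sets the configuration at time $t$ to $v$. Joint laws therefore determine $q$, by stationarity.

With independent contexts the hierarchy is strict. In Example 1, move probability $\varepsilon$ from *off* to *keep* and from *on* to *flip*. No transition probability changes, so no experiment notices. Yet the probability that $X$ makes a difference grows by $2\varepsilon$. The next result shows why memory changes the picture.

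**Proposition 1.** *Two interventionally equivalent models whose matrices $P$ and $P'$ are both invertible are counterfactually equivalent.*

*Proof.* Fix pairs $(v_i,w_i)$ and times $\xi\le t_1\le\dots\le t_k$, with gaps $j_i=t_{i+1}-t_i$. The probability that $f_{U_{t_i}}(v_i)=w_i$ for all $i$ is
$$\nu D_{v_1w_1}P^{j_1}D_{v_2w_2}\cdots P^{j_{k-1}}D_{v_kw_k}\mathbf 1 .$$
If all gaps exceed $\xi$, one intervention can set each configuration $\mathcal C(t_i)$ to $v_i$ without touching any time $t_i+1$. The two models then agree on this probability.

By the Cayley–Hamilton theorem for the invertible matrix $P\oplus P'$, there is a polynomial $s$ divisible by $\zeta^{\xi+1}$ with $s(P)=I$ and $s(P')=I$. Replace each $P^{j}$ by $P^js(P)$. This writes the probability for arbitrary gaps as a linear combination of probabilities for long gaps, with the same coefficients in both models. Gaps $0$ and $1$ give (1). ∎

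A counterfactual is thus an experiment extrapolated to gap zero. Without experiments this argument is unavailable, because the context itself decides at which configuration its next response is seen.

## 5 Collapse of the Hierarchy

We first show that observations determine a matrix $T$ up to a change of basis that respects certain blocks. We then show that a generic $T$ contains the dynamics of a context in only one way.

### 5.1 The Joint Chain

The pair $(U_t\dots U_{t+r-1},\mathcal C(t))$ is a Markov chain on $W\times Q$. Its matrix is
$$T\bigl((\omega,v),(\omega',w)\bigr)=\begin{cases}P(\omega,\omega')&\text{if }w=f_u(v),\text{ where }u\text{ is the first letter of }\omega,\\0&\text{otherwise.}\end{cases} \tag{2}$$
Let $\sigma$ be its long-run average distribution, so $\sigma T=\sigma$. Let $E=\mathbb C^{W\times Q}$, and let $\pi:E\to\mathbb C^W$ sum out the configuration. Then
$$T\pi=\pi P,\qquad\sigma\pi=\nu .$$
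If $\Pi_v$ projects onto the states with configuration $v$, then
$$p(v_0\dots v_k)=\sigma\Pi_{v_0}T\cdots\Pi_{v_k}T\,\mathbf 1. \tag{3}$$

A state $(\omega,v)$ determines the next $r$ steps of the computation. For an $r$-step walk $e=v_0\dots v_r$, put
$$B_e=B_{v_0v_1}\times\dots\times B_{v_{r-1}v_r}\subseteq W .$$
Let $E_e$ be the coordinate subspace on $B_e\times\{v_0\}$, with projection $\Pi_e$. Then $E$ is the direct sum of these *blocks*, and $\pi$ maps $E_e$ isomorphically onto $\mathbb C^{B_e}$. For a longer walk $e$, the symbols $B_e$ and $E_e$ refer to its last $r$ steps.

Let $x$ be a walk with consecutive $r$-step subwalks $e_0,\dots,e_k$. Define
$$T_x=\Pi_{e_0}T\Pi_{e_1}\cdots T\Pi_{e_k},\qquad\alpha(x)=\sigma T_x,\qquad\beta(x)=T_x\mathbf 1 .$$
Then
$$\alpha(x)\in E_x,\qquad\alpha(x)\mathbf 1=p(x),\qquad\alpha(x)T=\sum_w\alpha(xw), \tag{4}$$
where the sum is over the one-step extensions of $x$.

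For a walk $e$ with at least $r$ steps, the *Hankel matrix* $H_e$ has entries $p(xey)$. Here $x$ and $y$ range over all finite, possibly empty, sequences of configurations. It depends only on the observations. If $xey$ is a walk and $d$ consists of the last $r$ steps of $e$, then $p(xey)=\alpha(xe)\beta(dy)$. Other entries vanish. Hence
$$\operatorname{rank}H_e\le|B_e|. \tag{5}$$
Equality holds exactly when the vectors $\alpha(xe)$ span $E_e$ and the vectors $\beta(dy)$ span its dual.

**Complex Tables.** In the proofs, a generic table may have complex entries, with rows summing to one. Let $\mathcal F$ be connected. For a positive table the chain $T$ is irreducible. So $1$ is an algebraically simple eigenvalue, and $\sigma$ and $\nu$ are positive with entries in $\mathbb Q(\kappa)$.

Any generic table is the image of a positive generic table under a field isomorphism. For every generic table, therefore, $1$ is a simple eigenvalue of $T$, and neither its normalized eigenvector $\sigma$ nor $\nu=\sigma\pi$ has a zero entry. We define $q$ and $p$ by (1) and (3). The identities above remain valid, and $p(x)\ne0$ exactly when $x$ is a walk.

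### 5.2 The Spectrum of a Generic Context

A *free shift matrix* over an alphabet $A$ is a matrix indexed by $A^r$ that has algebraically independent entries at the positions $(u_0\dots u_{r-1},u_1\dots u_r)$ and zeros elsewhere.

**Lemma 1.** *Let $\Lambda$ be a free shift matrix of size $k=|A|^r$, and let $K$ be the field generated by its entries.*

1. *$\Lambda$ is invertible and $\chi_\Lambda$ is irreducible over $K$.*
2. *Let $c\in A$, and let $K_0$ be the algebraic closure of the field generated by the entries outside row $c^r$. The Galois group of $\chi_\Lambda$ over $KK_0$ is the symmetric group $S_k$.*

*Proof.* The case $|A|=1$ is trivial, so fix a letter $a\ne c$. Let $R_0$ be the integral closure in $K_0$ of the $\mathbb Q$-algebra generated by the entries outside row $c^r$. Let $R$ be the polynomial ring over $R_0$ in the entries of row $c^r$. It is integrally closed, with fraction field $KK_0$. Any assignment of rational numbers to the entries outside row $c^r$ extends to a homomorphism from $R_0$ onto $\overline{\mathbb Q}$.

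Call a permutation $s$ of $A^r$ a *shift* if every $(\omega,s(\omega))$ is a non-zero position of $\Lambda$. Given a shift, specialize the entry $(c^r,s(c^r))$ to an indeterminate $t$, the other entries $(\omega,s(\omega))$ to $1$, and all remaining entries to $0$. This maps $R$ onto $\overline{\mathbb Q}[t]$.

A de Bruijn sequence gives a shift that is a single $k$-cycle, for which $\chi_\Lambda$ becomes $\zeta^k-t$. Monic factors of $\chi_\Lambda$ over $KK_0$ have coefficients in $R$, so they specialize to factors of this irreducible polynomial. Thus $\chi_\Lambda$ is irreducible over $KK_0$. Its constant term is non-zero, and part 1 follows.

Let $\Gamma$ be the group in part 2. By (F3) it contains a $k$-cycle. In the de Bruijn cycle, the predecessor of $a^r$ ends in $a^{r-1}$ and its successor begins with $a^{r-1}$. Joining them directly and fixing $a^r$ gives another shift. Its polynomial is $(\zeta^{k-1}-t)(\zeta-1)$, so $\Gamma$ also contains a $(k-1)$-cycle.

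Let $\Gamma^+\supseteq\Gamma$ be the Galois group over $K\overline{\mathbb Q}$. Let $\tau$ exchange the letters $a$ and $c$, and consider the shift
$$u_0\dots u_{r-1}\mapsto u_1\dots u_{r-1}\,\tau^r(u_0).$$
The two alternating words in $a$ and $c$ form a $2$-cycle of this shift. Specialize the entries along that cycle to $t$ and $1$, all entries along the $j$-th other cycle to $j$, and the remaining entries to $0$. The polynomial becomes $\zeta^2-t$ times a polynomial with distinct roots in $\overline{\mathbb Q}$. By (F3), applied to the polynomial ring over $\overline{\mathbb Q}$ in all entries, $\Gamma^+$ contains a transposition.

The two long cycles make $\Gamma^+$ doubly transitive, so $\Gamma^+=S_k$. The extension $KK_0/K\overline{\mathbb Q}$ is Galois, so $\Gamma$ is normal in $\Gamma^+$. One of the two long cycles in $\Gamma$ is odd, whereas proper normal subgroups of $S_k$ contain only even permutations. Hence $\Gamma=S_k$. ∎

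The next lemma is the main step. It says that the eigenvectors belonging to the context are interchangeable, and that the stationary distribution is no exception.

**Lemma 2 (Exchange).** *Let $\mathcal F$ be connected and $\kappa$ generic.*

1. *$P$ has $n$ distinct non-zero eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_n$. Each is a simple eigenvalue of $T$. The space $Z=\ker\pi$ is the sum of the generalized eigenspaces for the other eigenvalues of $T$.*
2. *Let $\ell_1=\sigma,\ell_2,\dots,\ell_n$ be left eigenvectors of $T$ for $\lambda_1,\dots,\lambda_n$, and suppose that $\mathcal F$ is $r$-forgetful. Let $S$ be a coordinate subspace of $E$, and let $Y\subseteq Z$ be a sum of generalized eigenspaces of $T$. If the vectors $\ell_i$, $i\in I$, are linearly dependent modulo $S+Y$, then*
$$\sigma\in S+Y+\operatorname{span}\{\ell_i:i\in I\}.$$

*Proof.* We first remove the constraint that rows sum to one. Let $\Delta$ be a diagonal matrix indexed by $W$ with one diagonal entry equal to $1$. Choose its other $n-1$ diagonal entries and a number $\rho$ algebraically independent over $\mathbb Q(\kappa)$. Put
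$$\tilde P=\rho\,\Delta^{-1}P\Delta,$$
and let $K$ be the field generated by the entries of $\tilde P$.

Since $T\pi=\pi P$, the polynomial $\chi_P$ divides $\chi_T$, so $1$ is a simple eigenvalue of $P$. Thus $\rho$ is a simple eigenvalue of $\tilde P$, with right eigenvector $\Delta^{-1}\mathbf 1$. It follows that $\rho$, $\Delta$ and $\kappa$ are algebraic over $K$. So $K$ has transcendence degree $n(N-1)+n=nN$. This is the number of non-zero entries of $\tilde P$, which is therefore a free shift matrix.

Define $\tilde T$ from $\tilde P$ by (2). Then $\tilde T=\rho\,\hat\Delta^{-1}T\hat\Delta$, where $\hat\Delta=\Delta\otimes I$. The map $z\mapsto z\hat\Delta$ preserves coordinate subspaces. It carries the generalized eigenspace of $T$ for $\lambda$ to that of $\tilde T$ for $\rho\lambda$.

*Part 1.* As $\tilde T\pi=\pi\tilde P$, we have $\chi_{\tilde T}=\chi_{\tilde P}\,\psi$ with $\psi\in K[\zeta]$. By Lemma 1, $\chi_{\tilde P}$ is irreducible and its roots are distinct and non-zero. If it shared a root with $\psi$, it would divide $\psi$. Then $\rho$ would be a multiple eigenvalue of $\tilde T$, and $1$ a multiple eigenvalue of $T$, which is false. So each $\lambda_i$ is simple for $T$. The description of $Z$ follows, because $T$ acts on $E/Z$ as $P$.

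*Part 2.* Let $f_c^{\,r}$ be constant, and define $K_0$ as in Lemma 1. The $j$-th power sum of the roots of $\psi$ is
$$\operatorname{tr}\tilde T^{\,j}-\operatorname{tr}\tilde P^{\,j}=\sum_{\omega_0,\dots,\omega_j=\omega_0}\ \prod_{i<j}\tilde P(\omega_i,\omega_{i+1})\cdot\bigl(\operatorname{fix}(f_{u_{j-1}}\circ\dots\circ f_{u_0})-1\bigr).$$
Here $u_i$ is the first letter of $\omega_i$, and $\operatorname{fix}$ counts fixed points.

Suppose that a non-zero product in this sum uses an entry of row $c^r$. Then the periodic word $(u_0\dots u_{j-1})^\infty$ contains $c^r$. Some iterate of the composite map is therefore constant, so the composite has exactly one fixed point and the term vanishes. All power sums thus lie in $K_0$, and so do all roots of $\psi$.

Consequently $Y\hat\Delta$ has a basis with entries in $KK_0$, and so does $S$. By Lemma 1, every permutation of the numbers $\rho\lambda_i$ is induced by a field automorphism over $KK_0$. Such an automorphism fixes $\tilde T$ and these bases, and permutes the eigenlines $\mathbb C\,\ell_i\hat\Delta$ accordingly. Hence linear dependence of a subset of $\{\ell_1,\dots,\ell_n\}$ modulo $S+Y$ depends only on the size of the subset.

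Choose a minimal dependent subset of $\{\ell_i:i\in I\}$ and remove one element. What remains is independent, and becomes dependent when any other $\ell_j$ is added. It therefore spans every $\ell_j$ modulo $S+Y$, including $\ell_1=\sigma$. ∎

### 5.3 What Observations Determine

**Lemma 3 (Full rank).** *Let $\mathcal F$ be $r$-admissible and $\kappa$ generic. Then $\operatorname{rank}H_e=|B_e|=b^r\le n/2$ for every walk $e$ with at least $r$ steps.*

*Proof.* Consider the submatrix of $T$ from the block of $v_0\dots v_r$ to the block of $v_1\dots v_{r+1}$. It is a direct sum of $b\times b$ matrices, one for each choice of the common letters $u_1\dots u_{r-1}$. Their entries are $\kappa(u_r\mid u_0\dots u_{r-1})$, with $u_0\in B_{v_0v_1}$ and $u_r\in B_{v_rv_{r+1}}$. These entries are algebraically independent because $B_{v_rv_{r+1}}\ne U$. So every such submatrix is invertible.

Let $v$ carry a loop, and let $o=v\dots v$ be the $r$-step walk around it. The submatrix $\Lambda$ of $T$ on $E_o$ is a free shift matrix over $B_{vv}$. The field $\mathbb Q(\kappa)$ is purely transcendental over the field generated by the entries of $\Lambda$. By Lemma 1, $\chi_\Lambda$ is therefore irreducible over $\mathbb Q(\kappa)$. Thus $\Lambda$ has no proper non-zero invariant subspace defined over $\mathbb Q(\kappa)$.

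The vectors $\alpha(o)$ and $\beta(o)$ are non-zero and have entries in $\mathbb Q(\kappa)$. Hence the vectors $\alpha(v^jo)=\alpha(o)\Lambda^j$ span $E_o$, and the vectors $\beta(ov^j)=\Lambda^j\beta(o)$ span its dual. By connectedness some walk begins with $o$, then passes through $e$, and ends with $o$. Multiplying by the invertible submatrices along this walk gives both spanning conditions for equality in (5). ∎

The next lemma adapts the classical uniqueness of minimal linear representations (Blackwell and Koopmans 1957; Gilbert 1959). Primes refer to a second model. In particular, $B'_e$ and $E'_e$ refer to the last $r'$ steps of $e$.

**Lemma 4 (Comparison).** *Let $\mathcal M$ and $\mathcal M'$ be observationally equivalent models of orders $r\ge r'$ with the same strongly connected transition graph. Suppose that*
$$\operatorname{rank}H_e=|B_e|=|B'_e|\qquad\text{for every $r$-step walk }e. \tag{6}$$
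*Then there is a linear surjection $\varphi:E\to E'$ that maps each $E_e$ isomorphically onto $E'_e$ and satisfies*
$$T\varphi=\varphi T',\qquad\sigma\varphi=\sigma',\qquad\varphi\mathbf 1=\mathbf 1,\qquad(\ker\varphi)\,T^{\,r-r'}=0 .$$
*In particular, $T$ and $T'$ are similar if $r=r'$.*

*Proof.* Let $x$ range over the walks ending in a given $r$-step walk $e$. By (6), both spanning conditions hold in both models. So for any finitely many coefficients $a_x$,
$$\sum_xa_x\alpha(x)=0\iff\sum_xa_x\,p(xy)=0\text{ for all }y\iff\sum_xa_x\alpha'(x)=0 .$$
Thus $\alpha(x)\mapsto\alpha'(x)$ defines an isomorphism $E_e\to E'_e$. Let $\varphi$ be the sum of these maps. It is onto, since every $r'$-step walk can be extended backwards. By (4), $T\varphi=\varphi T'$ and $\varphi\mathbf 1=\mathbf 1$. Summing over $r$-step walks gives $\sigma\varphi=\sum_e\alpha'(e)=\sigma'(T')^{r-r'}=\sigma'$.

Now let $z=\sum_xa_x\alpha(x)$ lie in $\ker\varphi$, and fix an $r'$-step walk $d$. Restricted to the walks $x$ ending in $d$, the sum $\sum a_x\alpha'(x)$ vanishes. So does $\sum a_x\alpha'(xy)$, for every extension $y$ of $d$ by $r-r'$ steps. All these walks $xy$ end in the $r$-step walk $dy$, and $\varphi$ is injective on $E_{dy}$. Hence $\sum a_x\alpha(xy)=0$. Summing over $d$ and $y$ gives $zT^{r-r'}=0$. ∎

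**Lemma 5 (Rigidity).** *In Lemma 4, suppose also that both tables are generic, that $\mathcal F$ is $r$-forgetful, and that $|B'_e|\le n'/2$ for all $e$. Then $q=q'$.*

*Proof.* Put $\theta=\varphi\pi'$. This is a surjection $E\to\mathbb C^{W'}$ with $T\theta=\theta P'$ and $\sigma\theta=\nu'$. It maps each $E_e$ isomorphically onto $\mathbb C^{B'_e}$. Let $Z'=\ker\theta$. We show that $Z'=Z$.

*A spectral description of $Z'$.* Since $T$ is nilpotent on $\ker\varphi$, the matrices $T$ and $T'$ have the same non-zero eigenvalues with the same multiplicities. By Lemma 2(1) for $\mathcal M'$, every eigenvalue of $P'$ is therefore simple for $T$. So $Z'$ is the sum of the generalized eigenspaces of $T$ for the eigenvalues that are not eigenvalues of $P'$. Hence
$$Z'=Y\oplus\operatorname{span}\{\ell_i:i\in I\}, \tag{7}$$
where $Y=Z\cap Z'$ is a sum of generalized eigenspaces, and $I$ indexes those $\lambda_i$ that are not eigenvalues of $P'$.

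*A spanning set for $Z'$.* For each $r$-step walk $e$ and each $\omega\in B'_e$, let $z_{e,\omega}\in E_e$ be the vector that $\theta$ maps to the unit vector at $\omega$. These vectors form a basis of $E$. So $Z'$ is spanned by the differences
$$z=z_{e_1,\omega}-z_{e_2,\omega},\qquad\omega\in B'_{e_1}\cap B'_{e_2}.$$

Suppose that one such $z$ is not in $Z$, and let $S=E_{e_1}+E_{e_2}$. In the decomposition (7) of $z$, some $\ell_i$ has a non-zero coefficient. As $z\in S$, the vectors $\ell_i$, $i\in I$, are dependent modulo $S+Y$. Lemma 2(2) now gives $\sigma\in S+Z'$.

Applying $\theta$, we find that $\nu'$ is supported on $B'_{e_1}\cup B'_{e_2}$. These two sets intersect and have at most $n'/2$ elements each, so their union is not all of $W'$. But $\nu'$ has no zero entry. This contradiction proves $Z'\subseteq Z$.

*Conclusion.* Comparing codimensions gives $n'\ge n$. Surjectivity of $\varphi$ gives $n|Q|\ge n'|Q|$. Thus $n=n'$, $Z=Z'$, and $\varphi$ is bijective.

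If $r>r'$, bijectivity would force every $r'$-step walk to have a unique backward extension. Every vertex would then have in-degree one, so the transition graph would be a single cycle. This gives $B'_e=W'$, contrary to assumption. So $r=r'$.

Since $\pi$ and $\theta$ are surjections with the same kernel, $\theta=\pi J$ for an invertible matrix $J$. It satisfies $PJ=JP'$, $\nu J=\nu'$ and $J\mathbf 1=\mathbf 1$, and it maps $\mathbb C^{B_e}$ onto $\mathbb C^{B'_e}$. Summing over the walks $e$ that begin with $vw$ shows that $J$ maps the range of $D_{vw}$ onto that of $D'_{vw}$. For fixed $v$ these ranges decompose the space, so $D_{vw}J=JD'_{vw}$. By (1), $q=q'$. ∎

### 5.4 The Main Result

**Theorem 1 (Collapse).** *Let $\mathcal F$ be $r$-admissible, and let $\mathcal M$ be a model of order $r$ with equations $\mathcal F$ and positive table $\kappa$.*

**(a)** *Suppose that $\mathcal M$ is generic. Let $\mathcal M'$ be a generic model of any order $r'$, with any number of context values and any $r'$-admissible equations. If the two models are observationally equivalent, they are counterfactually equivalent.*

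**(b)** *For each sequence $g=g_0\dots g_k$ there are polynomials $\Phi_g$ and $\Psi_g$ with rational coefficients, in the frequencies $p(x)$ of sequences of length at most $2n|Q|$, such that*
$$q(g)\,\Psi_g(p)=\Phi_g(p)$$
*for all positive $\kappa$, and $\Psi_g(p)\ne0$ for all generic $\kappa$. Moreover, there is a non-zero polynomial $\Theta$ in the free entries with the following property. If $\Theta(\kappa)\ne0$, every model of order $r$ with equations $\mathcal F$ that is observationally equivalent to $\mathcal M$ is counterfactually equivalent to it.*

**(c)** *Suppose that $\mathcal M$ is generic and that its responses $f_u$ are pairwise distinct. Let $\mathcal M'$ be an observationally equivalent model of order $r$ with at most $N$ context values, with arbitrary equations and an arbitrary table. Then, after renaming context values, $\mathcal M'$ has the same equations and table as $\mathcal M$.*

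*Proof.* **(a)** By symmetry assume $r\ge r'$. The transition graphs coincide, since their edges are the pairs with $p(vw)\ne0$. Lemma 3, applied to each model, gives (6) and $|B'_e|\le n'/2$. Lemma 5 and Observation 2 finish the proof. The conclusion $q=q'$ holds for complex generic tables as well.

**(b)** Let $\kappa$ be generic, and let $K_1$ be the field generated by the $p(x)$ with $x$ of length at most $2n|Q|$. Let $\gamma$ be an automorphism of $\mathbb C$ over $K_1$. Then $\gamma(\kappa)$ is a complex generic table, whose functions (3) and (1) are $\gamma\circ p$ and $\gamma\circ q$. By (F1), $\gamma\circ p=p$. By part (a), $\gamma\circ q=q$. So (F2) gives $q(g)\in K_1$, which provides $\Phi_g$ and $\Psi_g$.

Since $\kappa$ is generic, the equation $q(g)\Psi_g(p)=\Phi_g(p)$ is an identity of rational functions in the free entries. It holds for every table at which $1$ is a simple eigenvalue of $T$. Indeed, at such a table $\mathbf 1\sigma=\operatorname{adj}(I-T)/\operatorname{tr}\operatorname{adj}(I-T)$, with non-zero denominator. In particular the identity holds for all positive tables.

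For each $r$-step walk $e$, Lemma 3 provides a $b^r\times b^r$ minor of $H_e$ that is non-zero at generic tables. Let $\Theta$ be the product of the numerators of these minors and of the rational functions $\Psi_g(p)$, for all $g$ of length less than $2n$.

Suppose that $\Theta(\kappa)\ne0$, and let $\mathcal M'$ be as in the statement. Then (6) holds, so $T'$ is similar to $T$ by Lemma 4. Hence $1$ is simple for $T'$, and the identities also hold in $\mathcal M'$. Thus $q$ and $q'$ agree on sequences of length less than $2n$. By (F1) they agree everywhere.

**(c)** By Lemma 3 and (5), every $r$-step walk $e$ of $\mathcal M$ is a walk of $\mathcal M'$ with $|B'_e|\ge b^r$. Summing over the $r$-step walks of $\mathcal M$ from a fixed configuration gives
$$N^r=\sum_eb^r\le\sum_e|B'_e|\le(N')^r\le N^r .$$
So $N'=N$, each $|B'_e|$ equals $b^r$, and $\mathcal M'$ has no further $r$-step walks. The transition graphs therefore coincide, and Lemma 4 shows that $T'$ is similar to $T$. In particular $1$ is simple for $T'$. So $\sigma'$ has entries in $\mathbb Q(\kappa')$, and $K_1\subseteq\mathbb Q(\kappa')$.

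Because the responses are distinct, each entry of $\kappa$ is a ratio of two values of $q$. By the proof of (b), $K_1=\mathbb Q(\kappa)$, which has transcendence degree $n(N-1)$. The table $\kappa'$ has exactly this many free entries, so it is generic too. Lemma 5 now gives $q=q'$.

All $N$ responses of $\mathcal M$ have positive probability, so each occurs in $\mathcal M'$, exactly once. This matches the context values, and $q=q'$ then gives $\kappa=\kappa'$. ∎

**Corollary 1.** *Consider canonical models over fixed configurations, of order at least $\xi$.*

1. *Fix the graph, the number of regimes and the order. Among positive tables, those whose observational frequencies fail to determine the counterfactuals within this family form a nowhere dense set of measure zero.*
2. *Within the class of all generic canonical models, one infinite computation almost surely determines the dependency graph with its delays, and the probability of every CPLTL formula from every default configuration.*

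*Proof.* By Observation 1, Theorem 1 applies. The exceptional set in part 1 lies in the zero set of $\Theta$. For part 2, the chain $T$ is irreducible, so the frequencies along one computation converge to $p$ almost surely. By Theorem 1(a), $p$ determines $q$ within the class, and hence the probability of every formula. The responses of positive probability are exactly those given by $\mathrm{Eq}(G)$, and they determine $G$. ∎

In Example 1, a generic first-order context has twelve free parameters, and all twelve are rational functions of frequencies in the employment record. So is the probability that a given period of employment was a but-for cause of the next.

## 6 Limits of the Collapse

Theorem 1 compares models within a class. Some restriction on the competing model is necessary.

**Example 2 (Pure confounding).** Given any model, take its stationary joint chain as a new first-order context with $n|Q|$ values. Let the new equations copy the next assignment from this context. The result is observationally equivalent to the original model, but no endogenous variable affects any other.

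In the setting of Theorem 1(c), any such rival with different counterfactuals needs more context values than the true model. Next we show that balance cannot simply be dropped.

**Example 3 (No flips).** Remove *flip* from Example 1. The equations remain connected and $1$-forgetful. However, each of the transitions $0\to0$ and $1\to1$ is now produced by two of the three context values. Order the values as *off*, *on*, *keep*, and consider the first-order tables
$$\kappa=\begin{pmatrix}.5&.1&.4\\.1&.5&.4\\.2&.2&.6\end{pmatrix},\qquad\kappa'=\begin{pmatrix}.7&.1&.2\\.1&.7&.2\\.3&.3&.4\end{pmatrix}.$$

A spell of $X=0$ starts with *off* and lasts until the next *on*, and symmetrically for $X=1$. By the strong Markov property, spell lengths are independent, so their laws determine $p$.

Let $A_0$ be the submatrix on *off* and *keep*, and $A_1$ the submatrix on *on* and *keep*. A spell of $X=i$ is longer than $k$ with probability $(1,0)A_i^k\mathbf 1$. By the Cayley–Hamilton theorem, this sequence is determined by the trace $t_i$, the determinant $d_i$ and the first row sum $a_i$ of $A_i$. For both tables and both $i$, these numbers are $1.1$, $0.22$ and $0.9$. The models are thus observationally equivalent. Yet *keep* has stationary probability $1/2$ under $\kappa$ and $1/4$ under $\kappa'$.

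The failure persists on an open set. Near either matrix, the six numbers $t_i,d_i,a_i$ and the entry $s=\kappa(\textit{keep}\mid\textit{keep})$ determine a table, provided that its last row sums to one:
$$s-1+\sum_{i=0,1}\frac{s(t_i-s)-d_i}{a_i-t_i+s}=0 .$$
At the values above, the left side is $-(s-0.4)(s-0.6)/(s-0.2)$. Both roots are simple, so both survive small changes of $t_i,d_i,a_i$. Every table near $\kappa$ therefore has an observationally equivalent twin near $\kappa'$ with different counterfactuals.

## 7 Related Work

The temporal semantics, time-indexed interventions and CPLTL are due to Gladyshev et al. (2025). They also study equivalence of deterministic temporal models, following Beckers (2021). Gladyshev, Alechina, and Logan (2026) add non-determinism and characterize computational power. Neither paper puts a distribution on contexts.

Bareinboim et al. (2022) prove that the hierarchy collapses only on a set of measure zero. Ibeling and Icard (2021) prove a topological version that also covers infinitely many variables. Their competing models are unrestricted, as in Example 2, so there is no conflict with Theorem 1. The contrast lies within the response function parametrization, which leaves counterfactuals undetermined when contexts are independent and generically determines them when contexts are Markov.

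Example 1 is the problem of separating state dependence from heterogeneity (Heckman 1981). Torgovitsky (2019) studies it with dynamic potential outcomes and obtains bounds. Haugh and Singal (2023) bound counterfactuals in dynamic latent state models. Proposition 1 is related to the assumption of temporal stability discussed by Holland (1986), under which repeated experiments reveal both potential outcomes. Proxy variables offer another route to identification (Miao, Geng, and Tchetgen Tchetgen 2018), including identification of response types (Shingaki and Kuroki 2021).

Generic identifiability of hidden Markov models goes back to Petrie (1969); see also Allman, Matias, and Rhodes (2009). Hu and Shum (2012) and Higgins and Jochmans (2025) identify Markov processes with a latent component under invertibility and separation conditions. Our models are degenerate from that point of view. Transitions are deterministic given the context, and each observed transition excludes at least half of the context values. Counterfactuals also require the hidden states seen at different configurations to be matched with each other.

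The closest result in spirit is Theorem 3 of Geiger et al. (2015). It concerns a linear autoregression with $k$ observed components and hidden components that they do not influence. Generically, the covariances determine the causal matrix up to $\binom{2k}{k}$ possibilities, which correspond to choices among the roots of a polynomial. The set $I$ in (7) is an analogous choice. Lemma 2 eliminates it, and to our knowledge this argument is new.

## 8 Discussion

We have shown that, for fully observed admissible equations driven by a generic Markov context, observations determine counterfactuals within that class. This includes canonical models over every dependency graph, provided that the Markov order is at least the longest delay. Probabilities of actual causation, under any definition expressible in CPLTL, are then determined by the observed process.

The theorem concerns identification, and it gives no bound on the length of the run needed in practice. The formulas must degenerate near independent contexts where counterfactuals are not identified. Quantifying this is a natural next step.

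Three other questions remain open. Balance enters the proof only through the conclusions of Lemma 3, and an exact description of the equations for which the collapse holds is missing. We do not know whether forgetfulness is necessary. Finally, we have not treated hidden endogenous variables, which, unlike hidden regimes, can respond to interventions.
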